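\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Gordon's inequality for matrix and tensor variables without convexity, with application to tensor recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
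\maketitle

\begin{abstract}
Gordon's min--max inequality is the standard tool for proving recovery guarantees with precise constants for Gaussian measurements. It is false when the variables are matrices or tensors, and the known substitutes require convexity. We prove that it holds for {\it arbitrary} compact sets of matrices or tensors with prescribed Gram matrices, up to an explicit error of lower order in the Gaussian widths. This yields Gordon's escape theorem for complex Gaussian matrices with the optimal leading constant. We then prove the escape theorem for the t-product with a Gaussian sensing tensor, for every set invariant under signed permutations. Logarithmically many horizontal slices suffice, and this order is necessary. Consequently, one Gaussian sensing tensor recovers {\it all} sparse tensors under asymptotically the same condition that Gordon's theorem gives for an unstructured Gaussian matrix.
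\end{abstract}

\section{Introduction}

Let $\mc A\in\R^{N_1\times N_2\times N_3}$ be a sensing tensor, let $\mc B\in\R^{N_1\times K\times N_3}$ contain the measurements, and let $*$ denote the t-product \cite{kilmer}. Extending work of Chen and Qin \cite{chen}, Du and Sun \cite{du} studied the recovery model
\begin{equation}\label{mp}
\widehat{\mc X}=\argmin_{\mc X\in\R^{N_2\times K\times N_3}}f(\mc X),\quad\mbox{s.t.}\quad \mc A^\top*\mc A*\mc X=\mc A^\top*\mc B,
\end{equation}
and showed that their randomized regularized extended Kaczmarz (RREK) algorithm converges linearly to $\widehat{\mc X}$. In their sparse recovery experiment $\mc A$ has Gaussian entries, and the iterates converge to the ground truth. A convergence theorem cannot explain the latter fact. Whether $\widehat{\mc X}$ is the ground truth, and whether one sensing tensor works for all sparse tensors, are questions about the random map $\mc X\mapsto\mc A*\mc X$.

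For a real Gaussian matrix $\mb A\in\R^{m\times n}$, such questions are answered by Gordon's inequality \cite{gordon85,gordon88}, which compares the bilinear process $\la\bm u,\mb A\bm x\ra$ with a linear one. Its best known consequence is the escape theorem: if $T$ is a set of unit vectors with Gaussian width $w(T)$, then with high probability
\begin{equation}\label{escape}
\sup_{\bm x\in T}\big|\,\|\mb A\bm x\|-\sqrt m\,\big|\le w(T)+O(1).
\end{equation}
The coefficient of $w(T)$ is exactly one, and $T$ need not be convex. The first feature gives precise measurement counts \cite{rudelson,stojnic,chandra}. The second is what permits statements about all sparse vectors at once.

Gordon's proof rests on a covariance inequality that is special to real vectors. It fails for complex vectors (cf.\ \cite{aubrun}) and for matrices with two or more columns. The t-product has both difficulties: its Fourier blocks are complex, and the same blocks act on $K$ lateral slices. Recent work extends the {\it convex} min--max theorem of \cite{thrampoulidis} to repeated features \cite{bosch} and to matrix variables \cite{matrixcgmt}. The extension in \cite{akhtiamov} treats several independent real blocks, each acting on a vector. For nonconvex sets, chaining applies to structured matrices, but it loses constants and often logarithms. For example, the restricted isometry bounds of \cite{krahmer,eftekhari} for circulant and block diagonal matrices need order $s\log^2s\log^2N$ measurements for $s$-sparse vectors in dimension $N$. We know of no earlier form of Gordon's inequality for nonconvex sets of matrices or complex vectors that keeps the constant one.

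In this paper we prove such an inequality (Theorem \ref{main}). For sets $S$ and $T$ of matrices with $k$ columns, Gordon's comparison holds up to the error
$$6\big((k-1)\,w(S)\,w(T)^2\big)^{1/4},$$
which is independent of the ambient dimensions and vanishes for $k=1$. The obstruction in Gordon's proof is the skew-symmetric part of the overlap $\mb X_1^\top\mb X_2$ of two competing optimizers. We show that a small random cubic polynomial added to the objective suppresses it (Lemma \ref{sym}). That a perturbation makes overlaps asymptotically symmetric was discovered by Panchenko \cite{panchenko} for vector spin glasses, using ultrametricity. Our lemma is elementary and has an explicit rate that survives the zero temperature limit.

We then prove the analogue of (\ref{escape}) for the t-product (Theorem \ref{tensorescape}), where the tube length $N_3$ may be exponential in $N_1$, and apply it to (\ref{mp}).

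Section 2 collects notation and known facts. Section 3 proves the min--max inequality, and section 4 specializes it to tensors and to complex matrices. Section 5 contains the escape theorem for the t-product and its consequences for sparse tensor recovery. Section 6 closes with some remarks.

\section{Preliminaries}

\subsection{Basic notation}
Vectors, matrices, and tensors are written as $\bm x$, $\mb X$, and $\mc X$. In each case $\la\cdot,\cdot\ra$ is the entrywise inner product, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|\cdot\|_1$ is the entrywise $1$-norm. Complex spaces are regarded as real Euclidean spaces. A random vector, matrix, or tensor is called {\it Gaussian} if its real coordinates are independent standard normal variables. The Gaussian width of a compact set $S$ is $w(S):=\E\max_{\bm x\in S}\la\bm g,\bm x\ra$, with $\bm g$ Gaussian. All sets are assumed nonempty. We put $\sk(\mb M):=(\mb M-\mb M^\top)/2$ and $a_+:=\max\{a,0\}$, entrywise for vectors. The letter $C$ denotes an absolute constant that may change from line to line.

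\subsection{Tensor basics}\label{sec:tensor}
We follow \cite{kilmer}. If $\mc A$ has frontal slices $\mb A_1,\ldots,\mb A_{N_3}$, then $\bcirc(\mc A)$ is the block circulant matrix whose $(l,l')$ block is $\mb A_{l-l'+1}$, with indices modulo $N_3$. Let $\row(\mc A)$ be its first block row. The t-product and the transpose are determined by
$$\bcirc(\mc A*\mc X)=\bcirc(\mc A)\bcirc(\mc X),\qquad\bcirc(\mc A^\top)=\bcirc(\mc A)^\top.$$
If $\bcirc(\mc Q)$ is positive semidefinite, then $\mc Q^{1/2}$ is defined by $\bcirc(\mc Q^{1/2})=\bcirc(\mc Q)^{1/2}$. The maps $\row$ and $N_3^{-1/2}\bcirc$ are isometries, and
\begin{equation}\label{row}
\row(\mc A*\mc X)=\row(\mc A)\bcirc(\mc X).
\end{equation}

Put
$$M:=N_1N_3,\qquad N:=N_2N_3,$$
and identify a lateral slice in $\R^{N_2\times1\times N_3}$ with a vector $\bm x\in\R^N$. Let $\zeta:=e^{2\pi{\rm i}/N_3}$ and $\Omega:=\{0,1,\ldots,\lfloor N_3/2\rfloor\}$, so that $|\Omega|\le N_3$. For $\omega\in\Omega$, let $(\mathbb F_\omega,d_\omega):=(\R,1)$ if $\zeta^\omega$ is real, and $(\mathbb F_\omega,d_\omega):=(\mathbb C,2)$ otherwise. Map $\bm z\in\mathbb F_\omega^{N_2}$ to the lateral slice whose $l$th frontal slice is
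\begin{equation}\label{embed}
\sqrt{d_\omega/N_3}\ {\rm Re}\big(\zeta^{\omega(l-1)}\bm z\big).
\end{equation}
This is an isometry onto a subspace $E_\omega$, and $\R^N$ is the orthogonal sum of these subspaces. Every diagonal entry of the orthogonal projection $\mb P_\omega$ onto $E_\omega$ equals $d_\omega/N_3$.

Decompose $\R^M$ in the same way. In these coordinates the map $\bm x\mapsto\mc A*\bm x$ is block diagonal, with blocks
\begin{equation}\label{blocks}
\sum_{l=1}^{N_3}\zeta^{-\omega(l-1)}\mb A_l=:\sqrt{N_3/d_\omega}\ \widehat{\mb A}_\omega,\qquad\omega\in\Omega.
\end{equation}
If $\mc A$ is Gaussian, then the matrices $\widehat{\mb A}_\omega\in\mathbb F_\omega^{N_1\times N_2}$ are independent and Gaussian.

\subsection{Gaussian basics}
Besides Gaussian integration by parts, we use the following standard facts; see \cite{adler,boucheron} for the first three.

\begin{itemize}
\item[(G1)] {\it Interpolation.} Let $\bm\xi_t$ be centered and jointly normal, with covariance matrix $\mb C(t)$ affine in $t$. If $\phi$ is smooth with bounded first and second derivatives, then $\frac{d}{dt}\E\phi(\bm\xi_t)=\frac12\sum_{i,j}C_{ij}'(t)\,\E\,\partial_i\partial_j\phi(\bm\xi_t)$.
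\item[(G2)] {\it Concentration.} If $\phi$ is $B$-Lipschitz and $\bm g$ is Gaussian, then ${\rm Var}\,\phi(\bm g)\le B^2$ and $\Prob\{\phi(\bm g)\ge\E\phi(\bm g)+Bu\}\le e^{-u^2/2}$ for $u\ge0$.
\item[(G3)] {\it Sudakov--Fernique inequality.} If $(\xi_i)$ and $(\xi_i')$ are finite centered jointly normal families with $\E(\xi_i-\xi_j)^2\le\E(\xi_i'-\xi_j')^2$ for all $i,j$, then $\E\max_i(c_i+\xi_i)\le\E\max_i(c_i+\xi_i')$ for all constants $c_i$.
\item[(G4)] {\it Infimal convolution inequality} \cite{bobkov}. If $\phi$ is Lipschitz and $\bm g$ is Gaussian, then
$$\E\exp\Big(\min_{\bm y}\big\{\phi(\bm y)+\tfrac12\|\bm y-\bm g\|^2\big\}\Big)\le\exp\big(\E\phi(\bm g)\big).$$
\end{itemize}

\subsection{Gordon's inequality}\label{sec:gordon}
Let $S\subset\R^{n\times k}$ and $T\subset\R^{m\times k}$ be compact subsets of the unit balls, and let $\psi:S\times T\to\R$ be continuous. Let $\mb Q,\mb R\in\R^{k\times k}$ be symmetric positive semidefinite. We assume that
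\begin{equation}\label{hyp}
\mb X^\top\mb X=\mb R,\qquad\|\mb U(\mb X-\mb X')^\top\|\le\|(\mb X-\mb X')\mb Q^{1/2}\|\qquad\mbox{for all }\mb X,\mb X'\in S,\ \mb U\in T.
\end{equation}
The second condition holds, in particular, if $\mb U^\top\mb U\preceq\mb Q$ on $T$. For independent Gaussian matrices $\mb A\in\R^{m\times n}$, $\mb G\in\R^{n\times k}$, and $\mb H\in\R^{m\times k}$, define
\begin{align*}
\Phi(\mb X)&:=\max_{\mb U\in T}\big\{\la\mb U,\mb A\mb X\ra+\psi(\mb X,\mb U)\big\},\\
\Psi(\mb X)&:=\max_{\mb U\in T}\big\{\la\mb G\mb Q^{1/2},\mb X\ra+\la\mb H\mb R^{1/2},\mb U\ra+\psi(\mb X,\mb U)\big\}.
\end{align*}
If $k=1$, $\mb Q=\mb R=1$, and $S,T$ consist of unit vectors, then the inequalities of Gordon \cite{gordon85,gordon88} state that
\begin{equation}\label{classical}
\E\min_S\Phi\ge\E\min_S\Psi,\qquad\E\max_S\Phi\le\E\max_S\Psi.
\end{equation}

Both are false for $k=2$. Take $m=n=2$ and $\mb Q=\mb R=\mb I/2$, and let $\mb O$ be the rotation by $\pi/3$. Let $S=\{\mb X_1,\mb X_2\}$ and $T=\{\mb U_1,\mb U_2\}$, where
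$$\mb X_1=\mb U_1=\mb I/\sqrt2,\qquad\mb X_2=\mb U_2^\top=\mb O/\sqrt2.$$
Put $\psi(\mb X_i,\mb U_i)=0$ and let the other two values of $\psi$ tend to $-\infty$. In the limit, $\Phi$ and $\Psi$ are centered normal pairs whose differences have variances $3/2$ and $1$, respectively. The expected maximum of such a pair is proportional to the standard deviation of the difference, so both inequalities in (\ref{classical}) fail. Some error term is therefore unavoidable.

\section{The min--max inequality}

We begin with the lemma that controls the skew-symmetric part of the overlap. Its proof uses the two integrations by parts behind the Ghirlanda--Guerra identities \cite{ghirlanda}. Those identities require a concentration argument, whereas we only use that variances are nonnegative.

\begin{lemma}\label{sym}
Let $S$ be a finite subset of the unit ball of $\R^d$, let $c:S\to\R$ be arbitrary, and let $\gamma>0$. Put
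\begin{equation}\label{pert}
P(\bm x):=\sum_{p=1}^3\la\bm g_p,\bm x^{\otimes p}\ra,
\end{equation}
where $\bm g_p\in(\R^d)^{\otimes p}$ are independent and Gaussian. Given $P$, let $\bm x_1,\bm x_2$ be independent samples from the distribution on $S$ with weights proportional to $\exp(c(\bm x)+\gamma P(\bm x))$. If $\mb J^\top=-\mb J$ and $\|\mb J\bm x\|\le\rho$ on $S$, then
$$\E\la\mb J\bm x_1,\bm x_2\ra^2\le\frac{4\rho^2}{\gamma}.$$
\end{lemma}

\begin{proof}
Let $\bm x_3$ be a third conditionally independent sample. Put
$$I_{ij}:=\la\mb J\bm x_i,\bm x_j\ra,\qquad Z_p:=\la\bm g_p,(\mb J\bm x_1)^{\otimes p}\ra.$$
Then $I_{ii}=0$, $I_{ij}=-I_{ji}$, and $|I_{ij}|\le\rho$. For fixed $\bm x$ and $\bm y$, the covariance of $\la\bm g_p,(\mb J\bm x)^{\otimes p}\ra$ and $P(\bm y)$ is $\la\mb J\bm x,\bm y\ra^p$. Integrating by parts in $\bm g_p$ and using $I_{11}=0$, we obtain
\begin{align*}
\E Z_p&=-\gamma\,\E I_{12}^p,\\
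\E Z_p^2&=\E\|\mb J\bm x_1\|^{2p}-\gamma\,\E[Z_pI_{12}^p],\\
\E[Z_pI_{12}^p]&=\gamma\,\E[I_{12}^p(I_{12}^p-2I_{13}^p)].
\end{align*}
Since $(\E Z_p)^2\le\E Z_p^2$, it follows that
\begin{equation}\label{gg}
(\E I_{12}^p)^2\le\frac{\rho^{2p}}{\gamma^2}+\E\big[2I_{12}^pI_{13}^p-I_{12}^{2p}\big],\qquad p=1,2,3.
\end{equation}
Introduce the power sums $\pi_p:=I_{12}^p+I_{23}^p+I_{31}^p$. The three samples are exchangeable. Hence the last expectation in (\ref{gg}) equals $-\frac13\E\pi_p^2$ for odd $p$, and it equals $\frac13\E[\pi_2^2-2\pi_4]$ for $p=2$. The cases $p=1$ and $p=3$ give
\begin{equation}\label{odd}
\E\pi_1^2\le\frac{3\rho^2}{\gamma^2},\qquad\E\pi_3^2\le\frac{3\rho^6}{\gamma^2}.
\end{equation}
The power sums of any three numbers satisfy Newton's identity
$$3(\pi_2^2-2\pi_4)=-\pi_1^4+6\pi_1^2\pi_2-8\pi_1\pi_3.$$
By $\pi_2\le3\rho^2$, (\ref{odd}), and the Cauchy--Schwarz inequality, the right-hand side has expectation at most $(54+24)\rho^4/\gamma^2$. The case $p=2$ of (\ref{gg}) now yields
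$$(\E I_{12}^2)^2\le\Big(1+\frac{78}{9}\Big)\frac{\rho^4}{\gamma^2}\le\frac{16\rho^4}{\gamma^2},$$
which proves the lemma.
\end{proof}

The next theorem is the main result. Neither the sets nor the function $\psi$ are assumed convex.

\begin{theorem}\label{main}
In the setting of section \ref{sec:gordon}, assume (\ref{hyp}) and put
$$\Delta:=6\big((k-1)\,w(S)\,w(T)^2\big)^{1/4}.$$
Then
\begin{equation}\label{mainineq}
\E\min_S\Phi\ge\E\min_S\Psi-\Delta,\qquad\E\max_S\Phi\le\E\max_S\Psi+\Delta.
\end{equation}
More precisely, let $\mb G'\in\R^{n\times k}$ be a further independent Gaussian matrix. For $\chi\in\{-1,1\}$ and every $\eta>0$,
\begin{equation}\label{refined}
\E\max_{\mb X\in S}\chi\Phi(\mb X)\le\E\max_{\mb X\in S}\big\{\chi\Psi(\mb X)+\eta\la\mb G',\mb X\ra\big\}+5\Big(\frac{(k-1)w(T)^2}{\eta}\Big)^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
We first prove (\ref{refined}). By continuity and monotone convergence, we may assume that $S$ is finite. Fix $\beta,\sigma>0$, and put $\alpha:=\eta/\sqrt6$ and $w:=w(T)$.

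{\it Step 1: smoothing.} For $\mb X\in S$ and $\mb Y\in\R^{m\times k}$, let
$$V^0_{\mb X}(\mb Y):=\max_{\mb U\in T}\{\la\mb U,\mb Y\ra+\psi(\mb X,\mb U)\},\qquad V_{\mb X}(\mb Y):=\E\,V^0_{\mb X}(\mb Y+\sigma\mb Z),$$
where $\mb Z$ is Gaussian. The function $V^0_{\mb X}$ is convex and Lipschitz, and its gradient lies in $T$ almost everywhere. Thus $V_{\mb X}$ is smooth and convex with bounded first and second derivatives, and $\nabla V_{\mb X}\in\conv T$. Its Laplacian is $\sigma^{-1}\E\la\mb Z,\nabla V^0_{\mb X}(\mb Y+\sigma\mb Z)\ra$. Together with Jensen's inequality, this gives
\begin{equation}\label{smooth}
0\le V_{\mb X}-V^0_{\mb X}\le\sigma w,\qquad0\le{\rm tr}\,\nabla^2V_{\mb X}\le w/\sigma.
\end{equation}

{\it Step 2: interpolation.} Let $\mb H'\in\R^{m\times k}$ be Gaussian, and let $P$ be the polynomial (\ref{pert}) on $\R^{n\times k}$. Take them independent of each other and of everything else. For $t\in[0,1]$, define
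\begin{align*}
\mb Y_t(\mb X)&:=\sqrt t\,\mb A\mb X+\sqrt{1-t}\,\mb H\mb R^{1/2}+\sigma\mb H',\\
\ell_t(\mb X)&:=\sqrt{1-t}\,\la\mb G\mb Q^{1/2},\mb X\ra,\\
L_t(\mb X)&:=\chi V_{\mb X}(\mb Y_t(\mb X))+\chi\ell_t(\mb X)+\alpha P(\mb X),
\end{align*}
and
$$F(t):=\frac1\beta\,\E\log\sum_{\mb X\in S}e^{\beta L_t(\mb X)}.$$
Let $p_{\mb X}$ be the probability weights proportional to $e^{\beta L_t(\mb X)}$, and put $\mb U_{\mb X}:=\nabla V_{\mb X}(\mb Y_t(\mb X))$. Let $\mb X_1,\mb X_2$ be conditionally independent samples from these weights, and write $\mb U_i:=\mb U_{\mb X_i}$.

We apply (G1), conditionally on $P$, to the family $(\mb Y_t(\mb X),\ell_t(\mb X))_{\mb X\in S}$. The families $\mb Y_t$ and $\ell_t$ are independent, and
$$\frac d{dt}\E\big[\mb Y_t(\mb X)_{ia}\mb Y_t(\mb X')_{jb}\big]=\delta_{ij}(\mb X^\top\mb X'-\mb R)_{ab},\qquad\frac d{dt}\E\big[\ell_t(\mb X)\ell_t(\mb X')\big]=-\la\mb Q,\mb X^\top\mb X'\ra.$$
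The first expression vanishes for $\mb X=\mb X'$. For $\mb X\ne\mb X'$, the second derivative of $\beta^{-1}\log\sum e^{\beta L_t}$ with respect to $\mb Y_t(\mb X)_{ia}$ and $\mb Y_t(\mb X')_{jb}$ is $-\beta p_{\mb X}p_{\mb X'}(\mb U_{\mb X})_{ia}(\mb U_{\mb X'})_{jb}$. For all $\mb X,\mb X'$, the second derivative with respect to $\ell_t(\mb X)$ and $\ell_t(\mb X')$ is $\beta(p_{\mb X}\delta_{\mb X\mb X'}-p_{\mb X}p_{\mb X'})$. Therefore,
$$F'(t)=-\frac\beta2\,\E\la\mb Q-\mb U_1^\top\mb U_2,\ \mb R-\mb X_1^\top\mb X_2\ra.$$
With $\mb D:=\mb X_1-\mb X_2$, we have
$$\mb R-\mb X_1^\top\mb X_2=\tfrac12\mb D^\top\mb D-\sk(\mb X_1^\top\mb X_2).$$
The second condition in (\ref{hyp}) extends to $\conv T$, so
$$\la\mb Q-\mb U_1^\top\mb U_2,\mb D^\top\mb D\ra=\|\mb D\mb Q^{1/2}\|^2-\la\mb U_1\mb D^\top,\mb U_2\mb D^\top\ra\ge0.$$
Moreover, $\sk(\mb Q-\mb U_1^\top\mb U_2)=\sk(\mb U_1^\top(\mb U_1-\mb U_2))$ has norm at most $\|\mb U_1-\mb U_2\|$. By the Cauchy--Schwarz inequality,
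\begin{equation}\label{deriv}
F'(t)\le\frac12\Big(\beta\,\E\|\mb U_1-\mb U_2\|^2\Big)^{1/2}\Big(\beta\,\E\|\sk(\mb X_1^\top\mb X_2)\|^2\Big)^{1/2}.
\end{equation}

{\it Step 3: bounds independent of $\beta$.} Integration by parts in $\mb H'$ gives
$$\E\la\mb H',\mb U_1\ra=\sigma\,\E\,{\rm tr}\,\nabla^2V_{\mb X_1}(\mb Y_t(\mb X_1))+\frac{\chi\beta\sigma}2\,\E\|\mb U_1-\mb U_2\|^2.$$
The left-hand side lies in $[-w,w]$ because $\mb U_1\in\conv T$. By (\ref{smooth}),
\begin{equation}\label{ubound}
\beta\,\E\|\mb U_1-\mb U_2\|^2\le4w/\sigma.
\end{equation}
For $1\le a<b\le k$, let $\mb J_{ab}$ be the skew-symmetric operator $\mb X\mapsto\mb X(\bm e_a\bm e_b^\top-\bm e_b\bm e_a^\top)$ on $\R^{n\times k}$. On $S$ we have $\|\mb J_{ab}\mb X\|^2=R_{aa}+R_{bb}$, and
$$\|\sk(\mb X_1^\top\mb X_2)\|^2=\frac12\sum_{a<b}\la\mb J_{ab}\mb X_1,\mb X_2\ra^2.$$
Apply Lemma \ref{sym} with $\gamma=\alpha\beta$, conditionally on $\mb A,\mb G,\mb H,\mb H'$. Since ${\rm tr}\,\mb R\le1$, we obtain
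\begin{equation}\label{xbound}
\beta\,\E\|\sk(\mb X_1^\top\mb X_2)\|^2\le\frac2\alpha\sum_{a<b}(R_{aa}+R_{bb})\le\frac{2(k-1)}\alpha.
\end{equation}
Combining (\ref{deriv}), (\ref{ubound}), and (\ref{xbound}) yields
\begin{equation}\label{ends}
F(1)-F(0)\le\sqrt{\frac{2(k-1)w}{\alpha\sigma}}.
\end{equation}

{\it Step 4: the endpoints.} We have $0\le F(t)-\E\max_SL_t\le\beta^{-1}\log|S|$. Letting $\beta\to\infty$, we see that the bound (\ref{ends}) holds for $\E\max_SL_1-\E\max_SL_0$. We now remove the three modifications.

At $t=1$, deleting $\alpha P$ does not increase the expected maximum, by Jensen's inequality. At $t=0$, note that all points of $S$ have squared norm $r:={\rm tr}\,\mb R\le1$. Hence
$$\E\big(P(\mb X)-P(\mb X')\big)^2=2\sum_{p=1}^3\big(r^p-\la\mb X,\mb X'\ra^p\big)\le6\|\mb X-\mb X'\|^2.$$
By (G3), replacing $\alpha P(\mb X)$ by $\eta\la\mb G',\mb X\ra$ does not decrease the expected maximum.

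Next, for all $\mb X$ and $\mb Y$,
$$\sigma\min_{\mb U\in T}\la\mb U,\mb H'\ra\le V_{\mb X}(\mb Y+\sigma\mb H')-V_{\mb X}(\mb Y)\le\sigma\max_{\mb U\in T}\la\mb U,\mb H'\ra,$$
so deleting $\sigma\mb H'$ costs at most $\sigma w$ at each endpoint. Finally, by (\ref{smooth}), replacing $V_{\mb X}$ by $V^0_{\mb X}$ moves both endpoints in the same direction by at most $\sigma w$. Altogether,
$$\E\max_S\chi\Phi-\E\max_{\mb X\in S}\big\{\chi\Psi(\mb X)+\eta\la\mb G',\mb X\ra\big\}\le3\sigma w+\sqrt{\frac{2\sqrt6\,(k-1)w}{\eta\sigma}}.$$
Let $b:=((k-1)w^2/\eta)^{1/3}$. If $b=0$, let $\sigma\to0$. Otherwise take $\sigma=b/(2w)$, so that the right-hand side equals $\big(3/2+(4\sqrt6)^{1/2}\big)b\le5b$. This proves (\ref{refined}).

The term containing $\mb G'$ contributes at most $\eta w(S)$ to (\ref{refined}). If $\Delta>0$, the choice $\eta w(S)=\Delta/6$ gives $b=\Delta/6$ and proves (\ref{mainineq}). If $\Delta=0$, let $\eta\to\infty$ when $w(S)=0$, and $\eta\to0$ otherwise.
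\end{proof}

\begin{remark}
Since $w(S)\le\sqrt{nk}$ and $w(T)\le\sqrt{mk}$, we always have $\Delta\le6k^{5/8}(m+n)^{3/8}$, whereas the natural scale of $\Phi$ and $\Psi$ is $(m+n)^{1/2}$. Both $\min_S\Phi$ and $\max_S\Phi$ are $1$-Lipschitz functions of $\mb A$, so (G2) turns (\ref{mainineq}) into tail bounds.
\end{remark}

\section{Special cases of the min--max inequality}

\subsection{The t-product}
For tensors, the Gram matrices become Gram tensors.

\begin{corollary}\label{tensorminmax}
Let $S\subset\R^{N_2\times K\times N_3}$ and $T\subset\R^{N_1\times K\times N_3}$ be compact subsets of the unit balls, with $\mc X^\top*\mc X=\mc R$ on $S$ and $\mc U^\top*\mc U=\mc Q$ on $T$. Let $\psi$ be continuous, and let $\mc A,\mc G,\mc H$ be independent Gaussian tensors of the appropriate sizes. Then
\begin{align*}
&\E\min_{\mc X\in S}\max_{\mc U\in T}\big\{\la\mc U,\mc A*\mc X\ra+\psi(\mc X,\mc U)\big\}\\
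&\qquad\ge\E\min_{\mc X\in S}\max_{\mc U\in T}\big\{\la\mc G*\mc Q^{1/2},\mc X\ra+\la\mc H*\mc R^{1/2},\mc U\ra+\psi(\mc X,\mc U)\big\}-\Delta',
\end{align*}
where $\Delta':=6\sqrt{N_3}\,\big((KN_3-1)w(S)w(T)^2\big)^{1/4}$. With both minima replaced by maxima, the reverse inequality holds with $+\Delta'$.
\end{corollary}

\begin{proof}
Put
$$\mb A=\row(\mc A),\quad\mb U=\row(\mc U),\quad\mb X=\frac{\bcirc(\mc X)}{\sqrt{N_3}},\quad\mb Q=\frac{\bcirc(\mc Q)}{N_3},\quad\mb R=\frac{\bcirc(\mc R)}{N_3}.$$
Norms and widths are preserved, $k=KN_3$, and $\mb X^\top\mb X=\mb R$. If $\mb D=N_3^{-1/2}\bcirc(\mc D)$, then
$$\|\mb U\mb D^\top\|^2\stackrel{(\ref{row})}=\frac{\|\mc U*\mc D^\top\|^2}{N_3}=\frac{\|\bcirc(\mc U)\mb D^\top\|^2}{N_3}=\|\mb D\mb Q^{1/2}\|^2,$$
so (\ref{hyp}) holds. After multiplication by $\sqrt{N_3}$, the processes $\la\mb U,\mb A\mb X\ra$, $\la\mb G\mb Q^{1/2},\mb X\ra$, and $\la\mb H\mb R^{1/2},\mb U\ra$ have the same covariances as the three processes in the statement. Apply Theorem \ref{main} with $\psi/\sqrt{N_3}$.
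\end{proof}

\subsection{Complex Gaussian matrices}
The second special case is the escape theorem over $\mathbb C$. We include the classical real case for later use.

\begin{corollary}\label{complex}
Let $(\mathbb F,d)$ be $(\R,1)$ or $(\mathbb C,2)$, and let $\mb A\in\mathbb F^{m\times n}$ and $\bm g\in\mathbb F^n$ be Gaussian. Let $S$ be a compact subset of the unit sphere of $\mathbb F^n$, and let $c:S\to\R$ be continuous. For $\chi\in\{-1,1\}$ and $0<\eps\le1$,
$$\E\max_{\bm h\in S}\big\{c(\bm h)+\chi\big(\|\mb A\bm h\|-\sqrt{dm}\big)\big\}\le\E\max_{\bm h\in S}\big\{c(\bm h)+(1+\eps)\la\bm g,\bm h\ra\big\}+10\,\eps^{-1/6}m^{1/3}.$$
In particular, for $\mathbb F=\mathbb C$, both $\E\max_S\|\mb A\bm h\|-\sqrt{2m}$ and $\sqrt{2m}-\E\min_S\|\mb A\bm h\|$ are at most $(1+m^{-1/7})w(S)+10m^{5/14}$.
\end{corollary}

\begin{proof}
Let $\mathbb F=\mathbb C$, and write $\mb A=\mb A'+{\rm i}\mb A''$ and $\bm h=\bm h'+{\rm i}\bm h''$. The map
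$$\mb X(\bm h):=\frac1{\sqrt2}\begin{bmatrix}\bm h'&\bm h''\\-\bm h''&\bm h'\end{bmatrix}$$
is a real linear isometry. It satisfies $\mb X(\bm h)^\top\mb X(\bm h)=\|\bm h\|^2\mb I/2$ and $\|[\mb A'\ \mb A'']\mb X(\bm h)\|=\|\mb A\bm h\|/\sqrt2$. Thus (\ref{hyp}) holds for $\mb X(S)$ with $\mb Q=\mb R=\mb I/2$ and $T$ the unit sphere of $\R^{m\times2}$. Use (\ref{refined}) with $\psi=\chi c/\sqrt2$ and $\eta=\sqrt\eps$, and multiply by $\sqrt2$:
$$\E\max_S\{c(\bm h)+\chi\|\mb A\bm h\|\}\le\chi\,\E\|\mb H\|+\E\max_S\big\{c(\bm h)+\sqrt{1+2\eps}\,\la\bm g,\bm h\ra\big\}+5\sqrt2\,\Big(\frac{2m}{\sqrt\eps}\Big)^{1/3}.$$
By (G3) we may increase $\sqrt{1+2\eps}$ to $1+\eps$. Also $5\cdot2^{5/6}<9$, and $0\le\sqrt{2m}-\E\|\mb H\|\le1$ by (G2). This proves the complex case. The real case follows in the same way from (\ref{mainineq}) with $k=1$. For the last assertion, take $c=0$ and $\eps=m^{-1/7}$.
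\end{proof}

\section{Gaussian sensing tensors}

\subsection{The escape theorem for the t-product}
The error in Corollary \ref{tensorminmax} grows polynomially in $N_3$. To allow much longer tubes, we apply Corollary \ref{complex} to one Fourier block at a time. This leads to the random vectors
$$\bm g_{\bm v}:=\sum_{\omega\in\Omega}v_\omega\sqrt{N_3/d_\omega}\ \mb P_\omega\bm g,\qquad\bm v\in W:=\{\bm v\in\R^\Omega:\bm v\ge0,\ \|\bm v\|\le1\},$$
where $\bm g\in\R^N$ is Gaussian. We must control them for all $\bm v$ simultaneously. A direct union bound over a net of $W$ loses too much, because $\bm g_{\bm v}$ concentrates poorly when $\bm v$ has a few large entries. The next lemma avoids this loss by exposing the frequencies in order of decreasing weight. Correcting one block at a time is in the spirit of the tensorization of transportation inequalities \cite{talagrand}.

\begin{lemma}\label{transport}
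For an integer $q\ge1$, let $W_q:=W\cap q^{-1}\mathbb Z^\Omega$. Let $F:\R^N\to\R$ be $B$-Lipschitz, with $B>0$. Assume that $F(\bm y)\le\Theta(\bm y):=\sum_{i=1}^N\theta(y_i)$ for all $\bm y$, where $\theta$ is convex and Lipschitz. For $t\ge0$, with probability at least $1-e^{-t}$,
$$\max_{\bm v\in W_q}F(\bm g_{\bm v})\le\E\Theta(\bm g)+B\sqrt{2N_3L},\qquad L:=t+\log(2N_3q).$$
\end{lemma}

\begin{proof}
Put $\kappa:=B\sqrt{N_3/(2L)}$ and $\Theta_\nu(\bm y):=\E\Theta(\bm y+\sqrt\nu\,\bm g)$ for fixed $\bm y$ and $\nu\ge0$. A {\it path} is a sequence $(\omega_1,v_1),\ldots,(\omega_r,v_r)$ with distinct $\omega_j\in\Omega$, with $v_j\in\{1/q,2/q,\ldots,1\}$, and with $\sum_jv_j^2\le1$. There are at most $(N_3q)^r$ paths of length $r$.

Fix a path. Put $\nu_j:=1-v_1^2-\cdots-v_j^2$, $b_j:=v_j\sqrt{N_3/d_{\omega_j}}$, and $\bm z_0:=\bm0$. Given $\bm z_{j-1}$, define a convex Lipschitz function on $E_{\omega_j}$ by
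$$\phi_j(\bm y):=\frac{\Theta_{\nu_j}(\bm z_{j-1}+b_j\bm y)-\Theta_{\nu_{j-1}}(\bm z_{j-1})}{\kappa v_j^2}.$$
Let $\bm y_j$ be the unique minimizer of $\phi_j(\bm y)+\frac12\|\bm y-\mb P_{\omega_j}\bm g\|^2$ over $E_{\omega_j}$, let $\xi_j$ be the minimum value, and set $\bm z_j:=\bm z_{j-1}+b_j\bm y_j$. These quantities depend only on the first $j$ terms of the path and on $\mb P_{\omega_1}\bm g,\ldots,\mb P_{\omega_j}\bm g$.

The vector $b_j\mb P_{\omega_j}\bm g$ is independent of the earlier projections, and each of its entries is normal with variance $v_j^2$. Since $\Theta$ is a sum of functions of single entries, $\phi_j(\mb P_{\omega_j}\bm g)$ has conditional mean zero. By (G4), $e^{\xi_j}$ has conditional mean at most one, so $\Prob\{\xi_1+\cdots+\xi_r>rL\}\le e^{-rL}$. As $\sum_{r\ge1}(N_3q)^re^{-rL}\le e^{-t}$, with probability at least $1-e^{-t}$ every path of every length $r$ satisfies
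\begin{equation}\label{paths}
\xi_1+\cdots+\xi_r\le rL.
\end{equation}

Assume this event, and let $\bm v\in W_q$. List the nonzero entries of $\bm v$ in nonincreasing order to obtain a path of some length $r\ge0$, and set $v_{r+1}:=0$. Summation by parts and (\ref{paths}), applied to each initial segment, give
$$\sum_{j=1}^rv_j^2\xi_j=\sum_{j=1}^r(v_j^2-v_{j+1}^2)(\xi_1+\cdots+\xi_j)\le L\sum_{j=1}^rv_j^2\le L.$$
On the other hand, telescoping, Jensen's inequality, and the orthogonality of the $E_\omega$ give
\begin{align*}
\kappa\sum_{j=1}^rv_j^2\xi_j&=\Theta_{\nu_r}(\bm z_r)-\Theta_1(\bm0)+\frac\kappa2\sum_{j=1}^rv_j^2\|\bm y_j-\mb P_{\omega_j}\bm g\|^2\\
&\ge\Theta(\bm z_r)-\E\Theta(\bm g)+\frac\kappa{2N_3}\|\bm z_r-\bm g_{\bm v}\|^2.
\end{align*}
Hence
$$F(\bm g_{\bm v})\le\Theta(\bm z_r)+B\|\bm z_r-\bm g_{\bm v}\|\le\E\Theta(\bm g)+\kappa L+\frac{N_3B^2}{2\kappa},$$
which is the claimed bound.
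\end{proof}

We call $T\subset\R^N$ {\it symmetric} if it is invariant under permutations and sign changes of the entries. Let $\bm y^*$ be the nonincreasing rearrangement of $(|y_i|)$, and put $\Sigma_j(\bm y):=y_1^*+\cdots+y_j^*$.

\begin{lemma}\label{width}
Let $T$ be a compact symmetric subset of the unit sphere of $\R^N$. For $0<\eps\le1$ and $t\ge0$, with probability at least $1-e^{-t}$,
$$\max_{\bm v\in W}\max_{\bm x\in T}\la\bm g_{\bm v},\bm x\ra\le(1+\eps)^4w(T)+C\eps^{-1}\sqrt{N_3(t+\log2N)}.$$
\end{lemma}

\begin{proof}
Put $a:=1+\eps$. We first reduce $T$ to a few profiles. Given $\bm x\in T$ and $1\le i\le N$, let $i':=\lceil a^{\lfloor\log_ai\rfloor}\rceil$, so that $\lceil i/a\rceil\le i'\le i$. Let $p_i$ be the smallest integer power of $a$ that is at least $\max\{x^*_{i'},1/N\}$. The profile $\bm p$ is nonincreasing, $p_1\le1$, and
\begin{equation}\label{profile}
x_i^*\le p_i\le a\big(x^*_{\lceil i/a\rceil}+1/N\big).
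\end{equation}
It is determined by a monotone map of $\{0,\ldots,l\}$ into itself, where $l:=\lfloor\log_aN\rfloor$. So there are at most $4^{l+1}\le\exp(C\eps^{-1}\log2N)$ profiles.

For any nonnegative nonincreasing sequence $(b_i)$,
$$\sum_{i=1}^jb_{\lceil i/a\rceil}\le\int_0^jb_{\lceil u/a\rceil}\,du\le a\sum_{i=1}^jb_i.$$
With $b_i=(x_i^*)^2$, this and (\ref{profile}) give $\|\bm p\|\le a(\sqrt a+1)\le5$. With $b_i=x_i^*$ and summation by parts, they give
\begin{equation}\label{meanp}
\E\la\bm g^*,\bm p\ra\le a^2\,\E\la\bm g^*,\bm x^*\ra+2\le a^2w(T)+2,
\end{equation}
where the last step uses the symmetry of $T$.

Fix a profile and put $F(\bm y):=\la\bm y^*,\bm p\ra$. This function is $5$-Lipschitz, and $\la\bm y,\bm x\ra\le F(\bm y)$ for every $\bm x\in T$ with this profile. Define $\tau_j\ge0$ by $\Prob\{|g_1|>\tau_j\}=j/N$, and set $p_{N+1}:=0$. Then
$$F(\bm y)=\sum_{j=1}^N(p_j-p_{j+1})\Sigma_j(\bm y)\le\sum_{j=1}^N(p_j-p_{j+1})\Big[j\tau_j+\sum_{i=1}^N(|y_i|-\tau_j)_+\Big]=:\Theta(\bm y),$$
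and $\Theta$ has the form required in Lemma \ref{transport}.

At $\bm y=\bm g$, the bracket has mean $\E\Sigma_{n_j}(\bm g)$, where $n_j:=\#\{i:|g_i|>\tau_j\}$ has mean $j$ and variance at most $j$. We have $\Sigma_{n_j}\le(1+|n_j-j|/j)\Sigma_j$, and ${\rm Var}\,\Sigma_j(\bm g)\le j$ by (G2). The Cauchy--Schwarz inequality yields
$$\E\Sigma_{n_j}(\bm g)\le(1+j^{-1/2})\,\E\Sigma_j(\bm g)+1\le a\,\E\Sigma_j(\bm g)+C\eps^{-1}\sqrt{\log2N}.$$
Here we used $j^{-1/2}\le\eps+1/(4\eps j)$ and $\E\Sigma_j(\bm g)\le j\sqrt{2\log2N}$. By (\ref{meanp}) and $p_1\le1$,
$$\E\Theta(\bm g)\le a^3w(T)+C\eps^{-1}\sqrt{\log2N}.$$

Finally, take $q:=\lceil2N/\eps\rceil$. If $\bm v\in W$, then $\bm v/a$ lies in a grid cube of the nonnegative orthant with diameter at most $\eps/2\le1-1/a$. Hence $W\subset a\conv W_q$, and the maximum over $W$ is at most $a$ times the maximum over $W_q$. Lemma \ref{transport} and a union bound over the profiles complete the proof.
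\end{proof}

We can now prove the analogue of (\ref{escape}). Recall that $M=N_1N_3$ is the number of measurements of a lateral slice and $N=N_2N_3$ is its dimension.

\begin{theorem}\label{tensorescape}
There is an absolute constant $C_0$ with the following property. Let $\mc A\in\R^{N_1\times N_2\times N_3}$ be Gaussian, and let $T$ be a compact symmetric subset of the unit sphere of $\R^N$. If $0<\eps\le1$, $t\ge0$, and
\begin{equation}\label{slices}
N_1\ge C_0\big(\eps^{-7}+\eps^{-4}(t+\log2N)\big),
\end{equation}
then, with probability at least $1-e^{-t}$,
$$\max_{\bm x\in T}\big|\,\|\mc A*\bm x\|-\sqrt M\,\big|\le(1+\eps)\,w(T)+\eps\sqrt M.$$
\end{theorem}

\begin{proof}
Fix $\chi\in\{-1,1\}$ and a finite set $T_0\subset T$. Put
$$u:=\sqrt{2(t+\log4N_3)},\qquad\delta:=10\eps^{-1/6}N_1^{1/3}+3u.$$
Let $\bm g\in\R^N$ be Gaussian and independent of $\mc A$. With $\bm x_\omega:=\mb P_\omega\bm x$, define $\bm D(\bm x),\bm D'(\bm x)\in\R^\Omega$ by
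\begin{align*}
D_\omega(\bm x)&:=\chi\big(\|\mc A*\bm x_\omega\|-\sqrt M\,\|\bm x_\omega\|\big),\\
D'_\omega(\bm x)&:=\sqrt{N_3/d_\omega}\,\big((1+\eps)\la\bm g,\bm x_\omega\ra+\delta\|\bm x_\omega\|\big).
\end{align*}
These $2|\Omega|$ processes are independent. For unit $\bm x$, orthogonality of the frequencies and the triangle inequality give
\begin{equation}\label{triangle}
\chi\big(\|\mc A*\bm x\|-\sqrt M\big)\le\|\bm D(\bm x)_+\|,\qquad\|\bm D'(\bm x)_+\|\le(1+\eps)\max_{\bm v\in W}\la\bm g_{\bm v},\bm x\ra+\sqrt{N_3}\,\delta.
\end{equation}
We claim that, for every $r\ge0$,
\begin{equation}\label{hybrid}
\Prob\Big\{\max_{T_0}\|\bm D(\bm x)_+\|>r\Big\}\le\Prob\Big\{\max_{T_0}\|\bm D'(\bm x)_+\|>r\Big\}+N_3e^{-u^2/2}.
\end{equation}

To see this, replace $D_\omega$ by $D'_\omega$ for one $\omega$ at a time. Condition on the processes at the other frequencies, and let $b(\bm x)$ be the sum of their squared positive parts. If $b(\bm x)>r^2$ for some $\bm x\in T_0$, then the event occurs both before and after the replacement. Otherwise only the points with $\bm x_\omega\ne\bm0$ matter, and we may assume that there are some. For these points, let $\bm h(\bm x)\in\mathbb F_\omega^{N_2}$ represent $\bm x_\omega/\|\bm x_\omega\|$ as in (\ref{embed}), and put
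$$c(\bm x):=-\frac{\sqrt{r^2-b(\bm x)}}{\sqrt{N_3/d_\omega}\,\|\bm x_\omega\|}.$$
Let $\widehat{\bm g}_\omega$ represent $\mb P_\omega\bm g$. By (\ref{blocks}), the events before and after the replacement are $\{Z>0\}$ and $\{Z'>0\}$, where
\begin{align*}
Z&:=\max_{\bm x}\big\{c(\bm x)+\chi\big(\|\widehat{\mb A}_\omega\bm h(\bm x)\|-\sqrt{d_\omega N_1}\big)\big\},\\
Z'&:=\max_{\bm x}\big\{c(\bm x)+(1+\eps)\la\widehat{\bm g}_\omega,\bm h(\bm x)\ra\big\}+\delta.
\end{align*}
If several points give the same $\bm h$, keep one with the largest $c$. Corollary \ref{complex} then shows that $\E Z'\ge\E Z+3u$. The variables $Z$ and $Z'$ are $1$-Lipschitz in $\widehat{\mb A}_\omega$ and $2$-Lipschitz in $\widehat{\bm g}_\omega$, respectively. If $\E Z\le-u$, then (G2) gives $\Prob\{Z>0\}\le e^{-u^2/2}$. If not, then $\E Z'>2u$, and (G2) gives $\Prob\{Z'>0\}\ge1-e^{-u^2/2}$. In both cases
$$\Prob\{Z>0\}\le\Prob\{Z'>0\}+e^{-u^2/2}.$$
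Summing over $\omega$ proves (\ref{hybrid}).

Combine (\ref{triangle}), (\ref{hybrid}), and Lemma \ref{width} with $t+\log4$ in place of $t$. Then let $T_0$ increase to a dense subset of $T$. For each $\chi$, with probability at least $1-e^{-t}/2$,
$$\max_{\bm x\in T}\chi\big(\|\mc A*\bm x\|-\sqrt M\big)\le(1+\eps)^5w(T)+C\sqrt{N_3}\Big(\eps^{-1/6}N_1^{1/3}+\eps^{-1}\sqrt{t+\log2N}\Big).$$
Use this bound with $\eps/31$ in place of $\eps$. The first term is then at most $(1+\eps)w(T)$. By (\ref{slices}), the second is at most $\eps\sqrt M$ if $C_0$ is large enough.
\end{proof}

\begin{remark}
The coefficient one in front of $w(T)$ cannot be reduced. If $T$ is the whole sphere, then $w(T)\le\sqrt N$, while the block $\omega=0$ alone gives $\max_T\|\mc A*\bm x\|\ge(1-o(1))(\sqrt M+\sqrt N)$ with high probability as $N_1,N_2\to\infty$ with a fixed ratio.
\end{remark}

\subsection{Sparse tensor recovery}
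We return to (\ref{mp}) with the objective function used in \cite[section 4.2]{du},
\begin{equation}\label{objective}
f(\mc X)=\tfrac12\|\mc X\|^2+\lambda\|\mc X\|_1,\qquad\lambda>0.
\end{equation}
For $1\le s\le N$ and $\mu\ge0$, consider the compact symmetric set
$$T_{s,\mu}:=\{\bm h\in\R^N:\|\bm h\|=1,\ \|\bm h\|_1\le(1+\mu)\Sigma_s(\bm h)\}.$$
For $\bm h\in T_{s,\mu}$ and $\tau\ge0$, we have $\la\bm g,\bm h\ra\le\tau(1+\mu)\sqrt s+\big(\sum_i(|g_i|-\tau)_+^2\big)^{1/2}$. Since $\E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}$, the choice $\tau^2=2\log(N/s)$ gives
\begin{equation}\label{wbound}
w(T_{s,\mu})\le(1+\mu)\sqrt{2s\log(N/s)}+\sqrt s.
\end{equation}
Sharper width estimates for $\mu=1$ are given in \cite{stojnic}. The null space argument in the next proof is due to Lai and Yin \cite{lai}.

\begin{corollary}\label{recovery}
Suppose that $N_1$ of the horizontal slices of $\mc A$ form a Gaussian tensor; any further horizontal slices are arbitrary. Let $\mu>1$, $0<\eps<1$, and $t\ge0$. Assume (\ref{slices}) and
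\begin{equation}\label{count}
N_1N_3>\Big(\frac{1+\eps}{1-\eps}\Big)^2w(T_{s,\mu})^2.
\end{equation}
Then, with probability at least $1-e^{-t}$, the following holds simultaneously for all $K$, $\lambda$, $\mc X_{\rm s}$, and $\mc E$. If every lateral slice of $\mc X_{\rm s}\in\R^{N_2\times K\times N_3}$ has at most $s$ nonzero entries, all of modulus at most $(\mu-1)\lambda$, and
$$\mc B=\mc A*\mc X_{\rm s}+\mc E,\qquad\mc A^\top*\mc E=0,$$
then $\mc X_{\rm s}$ is the solution of (\ref{mp}) with the objective (\ref{objective}).
\end{corollary}

\begin{proof}
By Theorem \ref{tensorescape} and (\ref{count}), with probability at least $1-e^{-t}$ no $\bm h\in T_{s,\mu}$ satisfies $\mc A*\bm h=\bm0$. The feasible tensors of (\ref{mp}) are $\mc X_{\rm s}+\mc D$ with $\mc A*\mc D=0$, and both this constraint and $f$ split over lateral slices. Let $\bm x$ be a lateral slice of $\mc X_{\rm s}$ with support $\Lambda$, and let $\bm h\ne\bm0$ satisfy $\mc A*\bm h=\bm0$. Then
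$$f(\bm x+\bm h)-f(\bm x)\ge\la\bm x,\bm h\ra+\lambda\big(\|\bm h_{\Lambda^c}\|_1-\|\bm h_\Lambda\|_1\big)\ge\lambda\big(\|\bm h\|_1-(1+\mu)\|\bm h_\Lambda\|_1\big)>0,$$
because $\bm h/\|\bm h\|\notin T_{s,\mu}$.
\end{proof}

\begin{remark}
As $\eps\to0$, (\ref{count}) becomes the condition that (\ref{escape}) gives for an unstructured $M\times N$ Gaussian matrix. The further slices in Corollary \ref{recovery} may repeat earlier ones, which is how inconsistent systems are generated in \cite[section 5.2]{du}. By \cite[Corollary 4.2 and Remark 3.3]{du}, the RREK iterates with the stepsizes allowed there converge linearly in expectation to the solution of (\ref{mp}). On the event of Corollary \ref{recovery}, their limit is therefore the ground truth. With $\mu=0$, Theorem \ref{tensorescape} and (\ref{wbound}) also bound the restricted isometry constants of the t-product.
\end{remark}

The last result shows that the logarithm in (\ref{slices}) is needed.

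\begin{proposition}\label{necessary}
Let $\mc A\in\R^{N_1\times N_2\times N_3}$ be Gaussian, let $N_2\ge3N_1$, and let $1\le j\le N_1$. With probability at least
$$1-\exp\Big(-\frac12\Big\lfloor\frac{N_3-1}2\Big\rfloor\Big(\frac j{20N_1}\Big)^{N_1}\Big),$$
there is an $\bm x\in\R^N$ with at most $jN_3$ nonzero entries and the following property. For every $\lambda>0$ and all sufficiently small $\tau>0$, the vector $\tau\bm x$ is not the solution of (\ref{mp}) with the objective (\ref{objective}) and $\mc B=\mc A*(\tau\bm x)$.
\end{proposition}

\begin{proof}
Fix $\omega$ with $d_\omega=2$. Write $\widehat{\mb A}_\omega=[\mb A'\ \mb A'']$, where $\mb A'$ has $j$ columns and $\mb A''$ has $n:=N_2-j\ge2N_1$ columns. Put $\bm b:=\mb A'\bm1$ and $\bm y:=-(\mb A'')^\dag\bm b$, where $\bm1$ is the vector of ones. Almost surely $\bm z:=(\bm1,\bm y)$ lies in the kernel of $\widehat{\mb A}_\omega$.

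The variables $|b_i|^2/j$ are independent chi-square variables with two degrees of freedom. Hence
$$\Prob\{\|\bm b\|\le j/3\}\ge\big(1-e^{-j/(18N_1)}\big)^{N_1}\ge\Big(\frac j{20N_1}\Big)^{N_1}.$$
The formula for the mean of a complex inverse Wishart matrix gives
$$\E[\,\|\bm y\|^2\mid\bm b\,]=\frac{\|\bm b\|^2}{2(n-N_1)}\le\frac{\|\bm b\|^2}n.$$
By Markov's inequality, $\|\bm y\|_1\le\sqrt n\,\|\bm y\|\le\sqrt2\,\|\bm b\|$ with conditional probability at least $1/2$. Thus $\|\bm y\|_1<j/2$ with probability at least $\frac12(j/(20N_1))^{N_1}$. There are $\lfloor(N_3-1)/2\rfloor$ independent complex blocks, so with the stated probability this happens for some $\omega$.

For that $\omega$, let $\bm h$ have frontal slices ${\rm Re}(\zeta^{\omega(l-1)}\bm z)$. Then $\mc A*\bm h=\bm0$. Write $\bm h=\bm x-\bm x'$, where $\bm x$ is supported on the first $j$ tubes and $\bm x'$ on the others. Since $|\cos|\ge\cos^2$,
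$$\|\bm x\|_1\ge jN_3/2>N_3\|\bm y\|_1\ge\|\bm x'\|_1.$$
Therefore $\tau\bm x'$ is feasible, and $f(\tau\bm x')<f(\tau\bm x)$ for small $\tau>0$.
\end{proof}

\begin{remark}
Fix $N_2/N_1\ge3$ and $\mu>1$, let $N_1\to\infty$, and take $s=\lceil\rho N_1\rceil N_3$ with a small constant $\rho>0$. By (\ref{wbound}), condition (\ref{count}) holds with $\eps=1/2$. Uniform recovery then succeeds with probability tending to one if $N_1\ge C\log N$. By Proposition \ref{necessary}, it fails with probability tending to one if $N_1\le\log N_3/(2\log(20/\rho))$.
\end{remark}

\section{Concluding remarks}
We have shown that Gordon's inequality extends to matrix, complex, and tensor variables without convexity, at the price of a lower order error. For the t-product, this gives the escape theorem on symmetric sets with the optimal leading constant, under a condition on the number of horizontal slices whose logarithmic order cannot be improved.

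Three questions remain open here. We do not know the optimal order of the error in Theorem \ref{main}; the example in section \ref{sec:gordon} only shows that it is not zero. Condition (\ref{count}) is sufficient for uniform recovery, and, as for Gaussian matrices, we do not claim that it is the exact threshold. Finally, Lemma \ref{transport} uses entrywise structure, so low-rank models with very long tubes require a further idea.

{\small
\begin{thebibliography}{99}

\bibitem{adler} R. J. Adler and J. E. Taylor. {\it Random Fields and Geometry}. Springer, 2007.

\bibitem{akhtiamov} D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

\bibitem{aubrun} G. Aubrun and S. J. Szarek. {\it Alice and Bob Meet Banach}. American Mathematical Society, 2017.

\bibitem{bobkov} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. {\it J. Funct. Anal.}, 163:1--28, 1999.

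\bibitem{bosch} D. Bosch and A. Panahi. A novel convex Gaussian min max theorem for repeated features. In {\it Proc. AISTATS}, 2025.

\bibitem{boucheron} S. Boucheron, G. Lugosi, and P. Massart. {\it Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{chandra} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. {\it Found. Comput. Math.}, 12:805--849, 2012.

\bibitem{chen} X. Chen and J. Qin. Regularized Kaczmarz algorithms for tensor recovery. {\it SIAM J. Imaging Sci.}, 14:1439--1471, 2021.

\bibitem{matrixcgmt} A convex Gaussian min-max theorem for matrix variables. Preprint, arXiv:2612.44434.

\bibitem{du} K. Du and X.-H. Sun. Randomized regularized extended Kaczmarz algorithms for tensor recovery. arXiv:2112.08566, 2021.

\bibitem{eftekhari} A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin. The restricted isometry property for random block diagonal matrices. {\it Appl. Comput. Harmon. Anal.}, 38:1--31, 2015.

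\bibitem{ghirlanda} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. {\it J. Phys. A}, 31:9149--9155, 1998.

\bibitem{gordon85} Y. Gordon. Some inequalities for Gaussian processes and applications. {\it Israel J. Math.}, 50:265--289, 1985.

\bibitem{gordon88} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{kilmer} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. {\it Linear Algebra Appl.}, 435:641--658, 2011.

\bibitem{krahmer} F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. {\it Comm. Pure Appl. Math.}, 67:1877--1904, 2014.

\bibitem{lai} M.-J. Lai and W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. {\it SIAM J. Imaging Sci.}, 6:1059--1091, 2013.

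\bibitem{panchenko} D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. {\it Ann. Probab.}, 46:865--896, 2018.

\bibitem{rudelson} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. {\it Comm. Pure Appl. Math.}, 61:1025--1045, 2008.

\bibitem{stojnic} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666, 2009.

\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{thrampoulidis} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In {\it Proc. COLT}, pages 1683--1709, 2015.

\end{thebibliography}
}

\end{document}
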